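# Sharp GMRES lower bounds for Toeplitz preconditioners with a fixed positive generating function, with application to all-at-once L1 systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric part of a nonsymmetric multilevel Toeplitz matrix is often regarded as an ideal preconditioner. In this work, we ask whether another symmetric positive definite Toeplitz matrix can do better. For sectorial generating functions satisfying a mild integrability condition, we bound from below the worst-case residual of two-sided preconditioned GMRES in the limit of large matrix size. The bound holds for every preconditioner generated by a positive, even, integrable function that does not depend on the size. For all-at-once L1 systems of order $\alpha$, with a symmetric spatial discretization and fixed mesh ratios, the bound after $k$ steps is $\tan^k(\alpha\pi/4)$, and no such preconditioner saves more than one iteration over the symmetric part. For a continuous zero-free one-level function $f$, the best convergence factor is instead attained by the preconditioner generated by $|f|$. Finally, we show that independence of the size is essential. For the same L1 systems, adding a circulant to the symmetric part lowers the worst-case number of iterations per digit from order $(1-\alpha)^{-1}$ to $O((1-\alpha)^{-1/2})$.

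## 1. Introduction

Preconditioning a nonsymmetric matrix by its symmetric part goes back to Concus and Golub [3] and Widlund [17], and it was studied for Toeplitz systems in [9]. Following the symmetrization approach of [15], Pestana [14] proposed two ideal preconditioners for a multilevel Toeplitz matrix $T_{\mathbf n}[f]$, namely $T_{\mathbf n}[\operatorname{Re}f]$ and $T_{\mathbf n}[|f|]$. Huang, Hon, Chou and Lei [8] applied the first directly within the generalized minimal residual (GMRES) method. When $|\arg f|\le\gamma<\pi/2$, they obtained the size-independent convergence factor $\sin\gamma$, and they used this result as the basis of a solver for the L1 discretization of non-local evolutionary equations. A classical polynomial [6] improves the factor to $\tan(\gamma/2)$.

These upper bounds do not say whether $\operatorname{Re}f$ is the right symmetric positive definite (SPD) choice. The known negative results for Toeplitz preconditioning, such as [13, 16, 19], concern clustering or spectral equivalence for circulants and related matrix algebras. We are not aware of an earlier sharp GMRES lower bound over all generating functions of the preconditioner.

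In this work, we prove such a bound for the preconditioners $T_{\mathbf n}[q]$, where $q$ is positive, even, integrable and independent of $\mathbf n$. This class contains both preconditioners of [14] and all SPD band-Toeplitz preconditioners with a fixed symbol. The answer depends on whether the phase of $f$ jumps. For continuous zero-free one-level $f$, the best factor is $\sin(\gamma/2)$, attained by $q=|f|$. For the L1 system with a symmetric spatial matrix and fixed mesh ratios, the best factor is $\tan(\alpha\pi/4)$, attained by the symmetric part. The main step is a Schwarz lemma for the growth exponent of a Wiener–Hopf factor, viewed as a function of the spectral parameter.

We then construct an SPD Toeplitz preconditioner for the L1 system whose entries depend on the number of time steps, and which beats this barrier quadratically as $\alpha\to1$. All results concern worst-case initial residuals and the two-sided preconditioned system, for which the rates in [8] are proved. Nonsymmetric preconditioners are outside our scope and can be much faster; see, for example, [11].

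Section 2 collects the preliminaries, and Section 3 gives the lower bounds for general generating functions. Section 4 introduces the all-at-once system, for which the main results are proved in Section 5.

## 2. Preliminary

### 2.1. Multilevel Toeplitz matrices

Let $d\ge0$, and let $f(\phi,\boldsymbol\theta)$ be a function on the torus $\mathbb T\times\mathbb T^d$, which carries normalized Lebesgue measure. We identify a vector with a trigonometric polynomial whose frequencies lie in a box with side lengths $\mathbf n=(N,m_1,\dots,m_d)$. Wherever the box is placed,
$$
v^*T_{\mathbf n}[f]u=\int f\,u\bar v .
$$
We write $\mathbf n\to\infty$ when all components of $\mathbf n$ tend to infinity.

**Assumption 1.** The function $f\in L^1$ satisfies $f(-\phi,-\boldsymbol\theta)=\overline{f(\phi,\boldsymbol\theta)}$, $\operatorname{Re}f>0$ a.e., and
$$\gamma:=\operatorname{ess\,sup}|\arg f|\in(0,\pi/2).$$
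Moreover, $\log|f(\cdot,\boldsymbol\theta)|\in L^1(\mathbb T)$ for a.e. $\boldsymbol\theta$.

A function $q\in L^1$ is called *admissible* if it is even and positive a.e. In that case, $T_{\mathbf n}[q]$ is SPD. The symmetric and skew-symmetric parts of a real matrix $Z$ are denoted by $\mathcal H(Z)$ and $\mathcal S(Z)$.

### 2.2. Worst-case GMRES residuals

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For a real matrix $A$ and an SPD matrix $P$, the worst relative residual after $k$ GMRES steps is
$$
\rho_k(A,P):=\sup_{r\ \mathrm{real},\ r\neq0}\ \min_{p\in\mathcal P_k}\frac{\|p(P^{-1/2}AP^{-1/2})r\|_2}{\|r\|_2}.
$$
Lower bounds for $\rho_k$ also apply to restarted GMRES. The next lemma uses the extremal polynomial of Freund and Ruscheweyh [6].

**Lemma 2.1.** Under Assumption 1, for all $\mathbf n$ and $k\ge1$,
$$
\rho_k\big(T_{\mathbf n}[f],T_{\mathbf n}[\operatorname{Re}f]\big)\le\sin\gamma\,\tan^{k-1}(\gamma/2).
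$$

*Proof.* The preconditioned matrix is normal, with eigenvalues $1+\mathbf ix\tan\gamma$, $x\in[-1,1]$. Put $t=\tan(\gamma/2)$ and $x=(\xi+\xi^{-1})/2$. Then
$$
\tfrac12\big[\xi^{k-2}(\xi+\mathbf it)^2+\xi^{2-k}(\xi^{-1}+\mathbf it)^2\big]
$$
is a polynomial of degree $k$ in $x$. For $|\xi|=1$, its modulus is at most $1+t^2$. The origin corresponds to $\xi=\mathbf i/t$, where its modulus is $t^{-k}(1+t^2)^2/2$. The quotient of these numbers is $t^{k-1}\sin\gamma$. Normalizing at the origin and taking real parts of the coefficients gives the result. ∎

### 2.3. Toeplitz operators and ring domains

For $s\in L^\infty(\mathbb T)$, let $T(s)$ be the Toeplitz operator on the Hardy space $H^2$. A *singular sequence* for an operator $R$ at $\lambda$ is a weakly null sequence of unit vectors $x_m$ with $(R-\lambda)x_m\to0$. We use the following known facts.

**Lemma 2.2.**

**(i)** (Hartman–Wintner [2], Widom [18]) The spectrum of $T(s)$ contains the essential range of $s$ and is connected. In particular, $\|1/s\|_\infty\le\|T(s)^{-1}\|$ when $T(s)$ is invertible.

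**(ii)** (Gohberg–Feldman; see [2]) If $s$ is continuous and zero-free with winding number zero, then $T_N[s]$ is invertible for large $N$, with uniformly bounded inverses.

**(iii)** [4, Theorem XI.6.8] A bounded Hilbert space operator has a singular sequence at each non-isolated boundary point of its spectrum.

Let $\mathfrak m(t)$ be the conformal modulus of the unit disc slit along $[0,t]$. It is strictly decreasing in $t$.

**Lemma 2.3.** (Mori [12]; see [10, Chapter II, §1]) Let $r>0$ and $0<\gamma<\pi/2$. A ring domain separating the points $re^{\pm\mathbf i\gamma}$ from $0$ and $\infty$ has modulus at most $\mathfrak m(\sin(\gamma/2))$.

## 3. Lower bounds for multilevel Toeplitz systems

Throughout this section, $f$ satisfies Assumption 1 and $q$ is admissible. We put
$$\sigma=f/q,\qquad \sigma_{\boldsymbol\theta}=\sigma(\cdot,\boldsymbol\theta),\qquad \rho_{k,\mathbf n}=\rho_k(T_{\mathbf n}[f],T_{\mathbf n}[q]).$$

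When $\sigma$ is bounded, let $\mathcal Z$ be the operator on $L^2(\mathbb T^d;H^2)$ that acts as $T(\sigma_{\boldsymbol\theta})$ at each $\boldsymbol\theta$, and let $K$ be its spectrum. The numerical range of $\mathcal Z$ shows that $K$ lies in the closed sector $|\arg z|\le\gamma$. For $\boldsymbol\theta$ outside a null set and all $z\notin K$,
$$
\|(T(\sigma_{\boldsymbol\theta})-z)^{-1}\|\le\|(\mathcal Z-z)^{-1}\|. \tag{3.1}
$$
This is the usual property of decomposable operators, applied on a countable dense set of $z$ and extended by continuity.

We first reduce the problem to polynomial approximation on $K$. The choice of weights in the proof is the one used for normal matrices in [7].

**Lemma 3.1.** Let $k\ge1$.

**(i)** If $\sigma$ is unbounded, then $\rho_{k,\mathbf n}\to1$ as $\mathbf n\to\infty$.

**(ii)** If $\sigma$ is bounded, and $\arg f(\cdot,\boldsymbol\theta)$ is nonconstant for a set of $\boldsymbol\theta$ of positive measure, then
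$$
\liminf_{\mathbf n\to\infty}\rho_{k,\mathbf n}\ge\inf_{p\in\mathcal P_k}\max_K|p|.
$$

*Proof.* *Step 1: a limit operator.* Place the frequency boxes so that they exhaust $\mathbb Z^{1+d}$ in case (i), and $\mathbb N_0\times\mathbb Z^d$ in case (ii). Let $V_{\mathbf n}\subset L^2(q)$ be the corresponding polynomial spaces and $\Pi_{\mathbf n}$ their orthogonal projections. Let $V$ and $W$ be the closures of their union in $L^2(q)$ and $L^2(q+\operatorname{Re}f)$, respectively. The preconditioned matrix is equivalent, by a real isometry, to $Z_{\mathbf n}=T_{\mathbf n}[q]^{-1}T_{\mathbf n}[f]$ acting on $V_{\mathbf n}$.

The form $\int(q+f)u\bar v$ is bounded and coercive on $W$. Hence, for $x\in V$, there is a unique $Rx\in W$ with
$$
\int(q+f)(Rx)\bar v=\int q\,x\bar v\qquad(v\in W).
$$
Its Galerkin approximation is $R_{\mathbf n}x=(I+Z_{\mathbf n})^{-1}\Pi_{\mathbf n}x$, and $\|R_{\mathbf n}\|\le1$. By Céa's lemma, $R_{\mathbf n}\to R$ strongly on $V$. These operators commute with conjugation of Fourier coefficients, which we use to define real vectors in $V$.

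*Step 2: singular sequences.* We find an infinite set $\Sigma$ such that $R$ has a singular sequence at $(1+z)^{-1}$ for each $z\in\Sigma$.

In case (i), $R$ is multiplication by $(1+\sigma)^{-1}$. We take for $\Sigma$ the essential range of $\sigma$, with normalized indicator functions of small sets as singular sequences. Since $\Sigma$ is unbounded, $\inf_{\mathcal P_k}\sup_\Sigma|p|=1$.

In case (ii), $W=V$. Since $q\ge|f|/\|\sigma\|_\infty$, the function $\log q(\cdot,\boldsymbol\theta)$ is integrable for a.e. $\boldsymbol\theta$. Multiply by the function that is outer in $\phi$ and has modulus $\sqrt q$. By Beurling's theorem, this maps $V$ unitarily onto $L^2(\mathbb T^d;H^2)$, and it carries $R$ to $(I+\mathcal Z)^{-1}$.

By (3.1) and Lemma 2.2(i), $K$ contains a connected set with more than one point. Thus $\Sigma:=\partial K$ is infinite. If $d=0$, then $K$ is connected and Lemma 2.2(iii) applies. If $d\ge1$, each point of $\partial K$ is an approximate eigenvalue. Multiplication by $e^{\mathbf im\theta_1}$ commutes with $\mathcal Z$ and tends weakly to zero, so the approximate eigenvectors can be made weakly null. Finally, $\sup_\Sigma|p|=\max_K|p|$.

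*Step 3: a real initial residual.* Fix $0<\eta<\inf_{\mathcal P_k}\sup_\Sigma|p|$. By compactness, there are distinct $z_1,\dots,z_s\in\Sigma$, with $s\ge k+1$, such that $\min_{\mathcal P_k}\max_i|p(z_i)|>\eta$. The minimax theorem, followed by a small perturbation, gives positive weights $\lambda_i$ with sum $1$ such that
$$
\mathcal F(p):=\sum_i\lambda_i|p(z_i)|^2\qquad\text{satisfies}\qquad\min_{\mathcal P_k}\mathcal F>\eta^2 .
$$
The form $\mathcal F$ is positive definite on real polynomials of degree at most $k$, and $\mathcal F(1)=1$.

For such a polynomial $p=\sum p_jz^j$, put $\hat p(R)=\sum p_j(I-R)^jR^{k-j}$. Scale a singular sequence at $(1+z_i)^{-1}$ to have norm $\sqrt{\lambda_i}\,|1+z_i|^k$. Along it, $\|\hat p(R)x\|^2\to\lambda_i|p(z_i)|^2$.

Split these $s$ sequences into real and imaginary parts. This gives $2s$ real weakly null sequences. After passing to subsequences, their quadratic forms $p\mapsto\|\hat p(R)x\|^2$ converge, and the limits sum to $\mathcal F$. Choose one term from each sequence, each much later than the previous one, so that all cross terms are small. Their sum is a real vector $x$ whose quadratic form is as close to $\mathcal F$ as we wish.

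Take $r=R_{\mathbf n}^kx\in V_{\mathbf n}$. Since $Z_{\mathbf n}R_{\mathbf n}=\Pi_{\mathbf n}-R_{\mathbf n}$, we have $p(Z_{\mathbf n})r\to\hat p(R)x$ for every $p$ of degree at most $k$. The limiting form is positive definite, so the minima over $\mathcal P_k$ also converge. Therefore $\rho_{k,\mathbf n}>\eta$ for all large $\mathbf n$. ∎

For a bounded real function $\vartheta$ on $\mathbb T$ and $0<r<1$, define
$$
\mathcal I_r[\vartheta]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2r\sin\phi}{1-2r\cos\phi+r^2}\,\vartheta(\phi)\,d\phi,\qquad L(r)=\log\frac1{1-r}.
$$
If $E$ is holomorphic and zero-free in the disc, and $\arg E$ is the Poisson integral of $\vartheta$, then
$$
\mathcal I_r[\vartheta]=\log|E(r)/E(0)|. \tag{3.2}
$$
We measure the phase jump of $f$ at $\phi=0$ by
$$
\gamma_*:=\frac\pi2\,\limsup_{r\to1}\ \operatorname*{ess\,sup}_{\boldsymbol\theta}\frac{|\mathcal I_r[\arg f(\cdot,\boldsymbol\theta)]|}{L(r)}.
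$$
Since $\mathcal I_r[\operatorname{sgn}]=\frac2\pi\log\frac{1+r}{1-r}$, we have $0\le\gamma_*\le\gamma$. For example, $f=1+\mathbf i\tan\gamma\operatorname{sgn}\phi$ has $\gamma_*=\gamma$.

The next lemma is a quantitative form of the classical Wiener–Hopf factorization [2].

**Lemma 3.2.** Suppose that $T(s)$ is invertible. Put $c=\|s\|_\infty\|T(s)^{-1}\|$ and $X=T(s)^{-1}1$.

**(i)** The function $X$ has no zeros in the disc, and
$$\Big|\log|X(r)/X(0)|\Big|\le\tfrac12L(r)+\log c .$$

**(ii)** If $|\arg s|\le\gamma<\pi/2$, then
$$\Big|\log|X(r)/X(0)|+\tfrac12\mathcal I_r[\arg s]\Big|\le\tfrac12\log c .$$

*Proof.* (i) Let $X_*=T(\bar s)^{-1}1$. Then $sX=\overline F$ and $\bar sX_*=\overline{F_*}$, where $F,F_*\in H^2$ and $F(0)=F_*(0)=1$. The function $XF_*=\overline{FX_*}$ belongs to both $H^1$ and $\overline{H^1}$, so it equals the constant $X(0)$.

On the circle, $|FF_*|=|s|\,|X(0)|$. Since $\int FF_*=1$, we get $|X(0)|\ge1/\|s\|_\infty$. Hence $X/X(0)$ and its reciprocal $F_*$ both have $H^2$ norm at most $c$. The claim follows from $|u(r)|\le(1-r)^{-1/2}\|u\|_{H^2}$.

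(ii) Let $O$ be outer with $|O|^2=|s|$. By Lemma 2.2(i), $O^{\pm1}\in H^\infty$ and $\big|\log|O(r)/O(0)|\big|\le\frac12\log c$.

Take $E$ as in (3.2) with $\vartheta=\arg s$. Since $|E^{\pm1}|\le\operatorname{Re}(E^{\pm1})/\cos\gamma$, both $E$ and $1/E$ lie in $H^1$. Therefore $X_0=O^{-1}E^{-1/2}\in H^2$ and
$$sX_0=\overline{OE^{-1/2}}\in\overline{H^2}.$$
Thus $T(s)X_0$ is constant, so $X_0$ is a multiple of $X$. Now apply (3.2). ∎

We can now prove the general lower bound. As in Widom's work [18], we regard the solution of a Toeplitz equation as a function of the spectral parameter.

**Theorem 3.1.** Let $f$ satisfy Assumption 1. For every admissible $q$ and every $k\ge1$,
$$
\liminf_{\mathbf n\to\infty}\rho_k\big(T_{\mathbf n}[f],T_{\mathbf n}[q]\big)\ge\tan^k(\gamma_*/2).
$$

*Proof.* We may assume that $\gamma_*>0$ and, by Lemma 3.1(i), that $\sigma$ is bounded. Since $\mathcal I_r$ vanishes on constants, Lemma 3.1(ii) applies. It remains to show that $\max_K|p|\ge\tan^k(\gamma_*/2)$ for $p\in\mathcal P_k$.

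This is clear if $0\in K$. Otherwise, the component $\Omega$ of $\widehat{\mathbb C}\setminus K$ that contains $\infty$ also contains the negative real axis and $0$.

Choose $r_j\to1$ and points $\boldsymbol\theta_j$ at which (3.1) holds and $\|\sigma_{\boldsymbol\theta_j}\|_\infty\le\|\sigma\|_\infty$, such that
$$
|\mathcal I_{r_j}[\arg\sigma_{\boldsymbol\theta_j}]|/L(r_j)\to2\gamma_*/\pi .
$$
This is possible because $\arg\sigma=\arg f$, and it is the only property of the preconditioned symbol that we need.

For $z\in\Omega$, let $x_{j,z}$ be the function $X/X(0)$ of Lemma 3.2 for $s=\sigma_{\boldsymbol\theta_j}-z$. It is unchanged when $s$ is replaced by $1-\sigma_{\boldsymbol\theta_j}/z$. Hence it depends holomorphically on $z\in\Omega$, including at $\infty$, where it equals $1$. Using the logarithm on the disc that vanishes at the centre, define
$$
b_j(z)=\frac{\log x_{j,z}(r_j)}{L(r_j)}.
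$$
Then $b_j$ is holomorphic on $\Omega$ and $b_j(\infty)=0$.

By (3.1), the constant $c$ in Lemma 3.2 is at most $(\|\sigma\|_\infty+|z|)\|(\mathcal Z-z)^{-1}\|$. This is locally bounded on $\Omega$ and independent of $j$. Lemma 3.2 therefore gives
$$
|\operatorname{Re}b_j|\le\tfrac12+o(1)\ \text{ locally uniformly},\qquad|\operatorname{Re}b_j(0)|\to\gamma_*/\pi .
$$
The $b_j$ thus form a normal family. Let $b$ be a subsequential limit, and put $\Phi=\tan(\pi b/2)$.

For real $a$ and $y$,
$$
|\tan(a+\mathbf iy)|^2=\frac{\sin^2a+\sinh^2y}{\cos^2a+\sinh^2y},
$$
which lies between $\tan^2a$ and $1$ when $|a|\le\pi/4$. It follows that
$$|\Phi|\le1\ \text{ on }\Omega,\qquad\Phi(\infty)=0,\qquad|\Phi(0)|\ge\tan(\gamma_*/2).$$
For $p\in\mathcal P_k$, the product $p\Phi^k$ is holomorphic on $\Omega$, including at $\infty$. By the maximum principle,
$$
|\Phi(0)|^k\le\max_K|p|. \tag{3.3}
$$
This proves the theorem. ∎

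By Lemma 2.1 and Theorem 3.1, the symmetric part has the best convergence factor among all admissible $q$ whenever $\gamma_*=\gamma$. Without a jump, the answer is different.

**Theorem 3.2.** Let $d=0$ and let $f$ satisfy Assumption 1. For every admissible $q$ and every $k\ge1$,
$$
\liminf_{N\to\infty}\rho_k(T_N[f],T_N[q])\ge\sin^k(\gamma/2).
$$
If $f$ is also continuous and zero-free on $\mathbb T$, then for each $\omega>\sin(\gamma/2)$ there is a constant $C$ such that $\rho_k(T_N[f],T_N[|f|])\le C\omega^k$ for all $k$ and $N$.

*Proof.* The function $\arg f$ is odd and nonzero, hence nonconstant. By Lemma 3.1, we may assume that $\sigma$ is bounded and $0\notin K$. By Lemma 2.2(i), $K$ is a continuum containing a pair of points $re^{\pm\mathbf i\gamma}$. The domain $\Omega$ is therefore simply connected.

Let $\Phi$ map $\Omega$ conformally onto the disc, with $\Phi(\infty)=0$ and $\Phi(0)=t>0$. The preimage of the disc slit along $[0,t]$ separates $re^{\pm\mathbf i\gamma}$ from $0$ and $\infty$. Lemma 2.3 gives $t\ge\sin(\gamma/2)$, and (3.3) proves the lower bound.

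Now let $f$ be continuous and zero-free, and take $q=|f|$. The preconditioned matrices have norm at most $1$. For $z$ outside the arc $\Gamma=\{e^{\mathbf i\vartheta}:|\vartheta|\le\gamma\}$, Lemma 2.2(ii) applies to $f-z|f|$. By compactness, outside any fixed neighbourhood of $\Gamma$ the resolvents are uniformly bounded for $N\ge N_0$.

The arc has capacity $\sin(\gamma/2)$, so its Green function with pole at $\infty$ equals $-\log\sin(\gamma/2)$ at the origin. Hence there are $p_k\in\mathcal P_k$ of size $O(\omega^k)$ on a small neighbourhood of $\Gamma$; see [5]. Cauchy's formula gives the claim for $N\ge N_0$. For $N<N_0$, GMRES terminates within $N_0$ steps. ∎

## 4. Application to non-local evolutionary partial differential equations

We consider $\partial_t^\alpha u=\mathcal Lu+F$, with a Caputo derivative of order $0<\alpha<1$, discretized as in [8]. The L1 scheme with $N$ steps of length $\mu$ has the coefficients
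$$
a_j=(j+1)^{1-\alpha}-j^{1-\alpha},\qquad l_0=1,\qquad l_j=a_j-a_{j-1}<0\quad(j\ge1),
$$
which satisfy $\sum_{j\ge0}l_j=0$. Put $l_j=0$ for $j<0$, and define
$$
\ell(\zeta)=\sum_{j\ge0}l_j\zeta^j,\qquad g_\alpha(\phi)=\ell(e^{\mathbf i\phi}),\qquad B_N=T_N[g_\alpha].
$$
By [8, Lemma 5.1],
$$
|\operatorname{Im}g_\alpha|\le\epsilon\operatorname{Re}g_\alpha,\qquad\epsilon:=\tan(\alpha\pi/2). \tag{4.1}
$$

Let $G_J\in\mathbb R^{J\times J}$ discretize $-\mathcal L$, and let $\kappa=1/(\Gamma(2-\alpha)\mu^\alpha)$. The all-at-once matrix and the ideal preconditioner of [8] are
$$
A=G_J\otimes I_N+\kappa I_J\otimes B_N,\qquad\hat P=\mathcal H(A). \tag{4.2}
$$

**Assumption 2.** The matrix $G_J$ is $d$-level Toeplitz, $d\ge1$, with a continuous generating function $w$. This function satisfies $w(\mathbf 0)=0$, $w(-\boldsymbol\theta)=\overline{w(\boldsymbol\theta)}$, $\operatorname{Re}w>0$ a.e., and $\operatorname{ess\,sup}|\arg w|<\pi/2$.

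The condition $w(\mathbf 0)=0$ expresses consistency, and the others restate the setting of [8]. Under Assumption 2,
$$A=T_{\mathbf n}[f],\qquad f=w+\kappa g_\alpha .$$
We keep $f$ fixed as $\mathbf n\to\infty$. Scalar factors do not affect $\rho_k$, so this covers mesh refinement on a fixed domain with constant ratios $\mu^\alpha/h_i^{\beta_i}$. Here $h_i$ and $\beta_i$ are the spatial step sizes and orders. The function $q$ may depend in any way on $\alpha$, on $w$ and on these ratios.

## 5. Main results

### 5.1. Optimality of the ideal preconditioner $\hat P$

Although $w+\kappa g_\alpha$ is continuous, its phase develops a jump in $\phi$ as $\boldsymbol\theta\to\mathbf 0$.

**Lemma 5.1.** Under Assumption 2, $f=w+\kappa g_\alpha$ satisfies Assumption 1, and $\gamma_*\ge\alpha\pi/2$.

*Proof.* We have $\operatorname{Re}\ell\ge0$ on the closed disc. For a.e. $\boldsymbol\theta$, the function $w(\boldsymbol\theta)+\kappa\ell$ is therefore holomorphic in the disc and continuous on its closure, with real part at least $\operatorname{Re}w(\boldsymbol\theta)>0$. This and (4.1) give Assumption 1. By (3.2),
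$$
\mathcal I_r[\arg f(\cdot,\boldsymbol\theta)]=\log\left|\frac{w(\boldsymbol\theta)+\kappa\ell(r)}{w(\boldsymbol\theta)+\kappa}\right|,
$$
which tends to $\log\ell(r)$ as $\boldsymbol\theta\to\mathbf 0$. Since $a_j\sim(1-\alpha)j^{-\alpha}$,
$$
\ell(r)=(1-r)\sum_{j\ge0}a_jr^j\sim\Gamma(2-\alpha)(1-r)^\alpha\qquad(r\to1).
$$
Hence $|\log\ell(r)|/L(r)\to\alpha$, and the claim follows. ∎

**Theorem 5.1.** Let Assumption 2 hold. For every admissible $q$ and every $k\ge1$,
$$
\liminf_{\mathbf n\to\infty}\rho_k(A,T_{\mathbf n}[q])\ge\tan^k(\alpha\pi/4).
$$
If $G_J$ is symmetric for all sizes, or more generally if $|\arg w|\le\alpha\pi/2$, then
$$
\sup_{\mathbf n}\rho_{k+1}(A,\hat P)\le\sin(\alpha\pi/2)\tan^k(\alpha\pi/4)<\liminf_{\mathbf n\to\infty}\rho_k(A,T_{\mathbf n}[q]).
$$

*Proof.* The first claim follows from Theorem 3.1 and Lemma 5.1. Under the additional condition, (4.1) and Lemma 5.1 give $\gamma=\gamma_*=\alpha\pi/2$, and we apply Lemma 2.1. ∎

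Thus, under the additional condition, if an admissible $q$ guarantees a tolerance in $k$ steps for all sizes, then $\hat P$ guarantees it in $k+1$ steps. In particular, $T_{\mathbf n}[|f|]$ cannot improve the convergence factor here, in contrast to Theorem 3.2. For $\alpha=0.2,\ 0.5,\ 0.8$, the best factors are $0.158,\ 0.414,\ 0.727$. The factors given by [8, Theorem 3.1] are $0.309,\ 0.707,\ 0.951$.

As $\alpha\to1$, Theorem 5.1 shows that a tolerance $\delta$ requires at least
$$
\frac{\log(1/\delta)}{\log\cot(\alpha\pi/4)}\sim\frac{2\log(1/\delta)}{\pi(1-\alpha)} \tag{5.1}
$$
iterations in the worst case.

### 5.2. A size-dependent Toeplitz preconditioner $P_\circ$

In this subsection, $G_J$ is any SPD matrix. Let $C_N$ be the circulant with entries $\sum_{m\in\mathbb Z}l_{i-j+mN}$, whose eigenvalues are $g_\alpha(2\pi j/N)$. Let
$$Q_N=\big(\mathcal S(C_N)^\top\mathcal S(C_N)\big)^{1/2}.$$
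This is the absolute value of $\mathcal S(C_N)$ in the sense of [15], a real symmetric circulant with eigenvalues $|\operatorname{Im}g_\alpha(2\pi j/N)|$. We define
$$
P_\circ=\hat P+Q,\qquad Q=\kappa I_J\otimes Q_N .
$$
The matrix $P_\circ$ is SPD, and it is multilevel Toeplitz whenever $G_J$ is.

Let $Y_N$ be the exchange matrix and $Y=I_J\otimes Y_N$. A vector $u$ is called *even* if $Yu=u$ and *odd* if $Yu=-u$. For $M\succeq0$, we write $\|u\|_M^2=u^*Mu$.

**Lemma 5.2.** The matrix $Z=P_\circ^{-1/2}AP_\circ^{-1/2}$ has the following properties.

**(i)** $YZY=Z^\top$, $0\preceq\mathcal H(Z)\preceq I$ and $\|Z\|_2\le2$.

**(ii)** $\|Zu\|_2\ge\|u\|_2/5$ for every even $u$.

**(iii)** $\|Z^{-1}\|_2\le1+2\epsilon$.

*Proof.* The formula
$$
a_j=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty e^{-j\tau}(1-e^{-\tau})\tau^{\alpha-2}\,d\tau
$$
shows that $a_j=\int_0^1x^j\,d\nu(x)$ for a positive measure $\nu$. Hence $W_N:=B_N-C_N$ has the nonnegative entries
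$$
(W_N)_{ij}=-\sum_{m\ge1}l_{i-j+mN}=\int_0^1x^{i-1}x^{N-j}\,\frac{1-x}{1-x^N}\,d\nu(x).
$$
It follows that $W_N=M_NY_N$ with $M_N\succeq0$.

Put $C=G_J\otimes I_N+\kappa I_J\otimes C_N$, $C_R=\mathcal H(C)$, $C_S=\mathcal S(C)$ and $M=\kappa I_J\otimes M_N$. Then $A=C+MY$. The matrices $C_R$, $C_S$ and $Q$ commute with one another, and $Q^2=C_S^\top C_S$. Also, $\hat P$, $C_R$ and $Q$ commute with $Y$, while $C_S$ anticommutes with it. For even $u$ and odd $v$, we obtain
$$
\begin{gathered}
\|u\|_{\hat P}^2=\|u\|_{C_R}^2+\|u\|_M^2,\qquad\|v\|_{\hat P}^2=\|v\|_{C_R}^2-\|v\|_M^2,\\
v^*Au=v^*C_Su+v^*Mu .
\end{gathered}\tag{5.2}
$$

We next show that
$$
C_R\preceq2\hat P. \tag{5.3}
$$
The row and column sums of $C_N$ vanish, so $\mathcal H(B_N)$ and $\mathcal H(W_N)$ have the same row sums. Let $\Delta$ be the diagonal matrix of these sums. Both $\mathcal H(B_N)-\Delta$ and $\mathcal H(W_N)+\Delta$ are diagonally dominant with nonnegative diagonals. Therefore
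$$
2\hat P-C_R=G_J\otimes I_N+\kappa I_J\otimes\big(\mathcal H(B_N)+\mathcal H(W_N)\big)\succeq0 .
$$

(i) The first two assertions follow from $YAY=A^\top$, $YP_\circ=P_\circ Y$ and $0\prec\hat P\preceq P_\circ$. By (5.2) and (5.3), $\|u\|_M\le\|u\|_{\hat P}$ for even $u$, and $\|v\|_M\le\|v\|_{\hat P}$ for odd $v$. Hence
$$
|v^*Au|\le\|v\|_Q\|u\|_Q+\|v\|_{\hat P}\|u\|_{\hat P}\le\|v\|_{P_\circ}\|u\|_{P_\circ}.
$$
Since $\mathcal S(Z)$ exchanges the even and odd subspaces, this gives $\|\mathcal S(Z)\|_2\le1$. Thus $\|Z\|_2\le2$.

(ii) Let $u$ be even with $\|u\|_{P_\circ}=1$, and put $\tau=\|Au\|_{P_\circ^{-1}}$. We must show that $\tau\ge1/5$.

Set $D=C_R+Q$ and $v=D^{-1}C_Su$. Then $v$ is odd, so (5.2) gives $\|v\|_{P_\circ}\le\|v\|_D$ and $\|v\|_M\le\|v\|_D$. Therefore
$$
\|v\|_D^2=v^*C_Su=v^*Au-v^*Mu\le\|v\|_D\big(\tau+\|u\|_{\hat P}\big).
$$
On the other hand, $Q^2D^{-1}\succeq Q-C_R$, so
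$$
\|v\|_D^2=u^*Q^2D^{-1}u\ge\|u\|_Q^2-\|u\|_{\hat P}^2 .
$$
Combining these estimates with $\|u\|_{\hat P}^2=\operatorname{Re}(u^*Au)\le\tau$ yields
$$
1=\|u\|_{\hat P}^2+\|u\|_Q^2\le4\|u\|_{\hat P}^2+2\tau^2\le4\tau+2\tau^2 .
$$
This forces $\tau>1/5$.

(iii) By (4.1) and (5.3), $Q\preceq\epsilon C_R\preceq2\epsilon\hat P$. Hence $\mathcal H(Z)\succeq(1+2\epsilon)^{-1}I$, which gives the bound. ∎

Property (ii) forces the small eigenvalues of $Z$ to be real. A related mechanism for saddle point matrices appears in [1]. Since $Z$ is not normal, we need a resolvent estimate. Put $r_0=1/400$.

**Lemma 5.3.** For $|z|\le r_0$ with $z\notin[0,\infty)$,
$$
\|(Z-z)^{-1}\|_2\le3/\operatorname{dist}(z,[0,\infty)).
$$

*Proof.* Let $\|x\|_2=1$ and $y=(Z-z)x$. Since $\mathcal H(Z)\succeq0$, we have $\|y\|_2\ge-\operatorname{Re}z$. It suffices to prove that $\|y\|_2\ge|\operatorname{Im}z|/2$, and we may assume $\|y\|_2\le r_0$.

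Then $\|Zx\|_2\le2r_0$ and $\|\mathcal H(Z)x\|_2^2\le x^*\mathcal H(Z)x\le2r_0$. Consequently,
$$
\|ZYx\|_2=\|Z^\top x\|_2\le2\sqrt{2r_0}+2r_0 .
$$
The even part $u=(x+Yx)/2$ thus satisfies $\|Zu\|_2\le\sqrt{2r_0}+2r_0<1/10$. By Lemma 5.2(ii), $\|u\|_2<1/2$, so $x^*Yx=2\|u\|_2^2-1<-1/2$. Since $YZ$ is real symmetric,
$$
\|y\|_2\ge|\operatorname{Im}(x^*Yy)|=|\operatorname{Im}z|\,|x^*Yx|\ge|\operatorname{Im}z|/2 .\qquad∎
$$

**Lemma 5.4.** There are absolute constants $C_1,C_2$ with the following property. For every odd $m\ge41$, some real polynomial $p_m$ of degree at most $C_1m$ satisfies $p_m(0)=1$ and $\|Zp_m(Z)\|_2\le C_2/m^2$.

*Proof.* Let $\mathcal R=\{z:r_0\le|z|\le3,\ |\arg z|\le3\pi/4\}$. We first construct a fixed real polynomial $U$ with
$$
U(0)=1,\qquad|U|\le1\ \text{ on }[0,r_0],\qquad|U|\le4^{-5}\ \text{ on }\mathcal R .
$$
Take $\lambda$ large. The compact set $\mathcal R\cup[0,r_0]$ has connected complement and does not contain $-1/\lambda$. By Runge's theorem, a real polynomial $U_0$ approximates $\lambda/(1+\lambda z)$ on this set to within any $\eta>0$. Then $U=1-zU_0$ satisfies
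$$|U(z)|\le|1+\lambda z|^{-1}+\eta|z|,$$
which gives the required bounds for small $\eta$.

Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Define
$$
D_m(\xi^2)=\frac{\mathcal T_m(\xi)}{\xi\,\mathcal T_m'(0)}=\frac{\sin(m\arcsin\xi)}{m\xi},\qquad p_m=D_m^4U^m .
$$
Then $p_m(0)=1$ and $\deg p_m\le(2+\deg U)m$.

By Lemmas 5.2 and 5.3, the spectrum of $Z$ lies in the interior of
$$
\mathcal R\cup\{\xi^2:\ |\operatorname{Im}\xi|\le1/m,\ |\xi|\le1/20\}.
$$
We apply Cauchy's formula to $zp_m(z)$ on the boundary of this set. The boundary consists of a parabolic arc and a part of $\partial\mathcal R$. We will use the inequality $\operatorname{dist}(\xi^2,[0,\infty))\ge|\xi|\,|\operatorname{Im}\xi|$, which follows by factoring $\xi^2-s^2$ for real $s$.

On the parabolic arc, $z=\xi^2$ with $\xi=t+\mathbf i/m$. Lemma 5.3 gives $\|(Z-z)^{-1}\|_2\,|dz|\le6m\,dt$. Since $|\operatorname{Im}\arcsin\xi|\le2/m$, we have $|D_m(z)|\le4/(m|\xi|)$. Also, $z$ is within $1/m$ of $[0,r_0]$, so $|U(z)|^m$ is bounded by an absolute constant. The arc therefore contributes at most a constant times
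$$
\frac1{m^3}\int_{\mathbb R}\frac{dt}{t^2+m^{-2}}=\frac\pi{m^2}.
$$

On the rest of the boundary, the resolvent is $O(m)$. This follows from Lemma 5.3 on the inner circle, from $\mathcal H(Z)\succeq0$ on the rays, and from $\|Z\|_2\le2$ on the outer circle. For $|z|\le3$, we have $|D_m(z)|\le(2+\sqrt3)^m\le4^m$. Thus $|p_m|\le4^{-m}$ on $\mathcal R$, and this part contributes $O(m4^{-m})$. ∎

**Theorem 5.2.** There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$, every $\kappa>0$, every SPD matrix $G_J$ and all $N,k\ge1$,
$$
\rho_k(A,P_\circ)\le2\exp\!\big(-c\,k\sqrt{1-\alpha}\big).
$$

*Proof.* Since $\epsilon\le2/(\pi(1-\alpha))$, Lemmas 5.2(iii) and 5.4 give
$$
\|p_m(Z)\|_2\le\frac{3C_2}{(1-\alpha)m^2}.
$$
Take the smallest odd $m\ge41$ for which the right-hand side is at most $1/2$. The degree of $p_m$ is then at most an integer $k_0\le C_3/\sqrt{1-\alpha}$, with $C_3$ absolute. Using powers of $p_m$, we obtain $\rho_k(A,P_\circ)\le2^{-\lfloor k/k_0\rfloor}$, which proves the claim. ∎

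**Remark 1.** Let $G_J$ be symmetric and satisfy Assumption 2. Each fixed entry of $P_\circ$ converges, as $N\to\infty$, to the corresponding entry of $T_{\mathbf n}[\operatorname{Re}f+|\operatorname{Im}f|]$. The latter preconditioner is subject to (5.1), whereas $P_\circ$ needs only $O((1-\alpha)^{-1/2}\log(2/\delta))$ iterations. The gain therefore comes from the size-dependent wrap-around entries of $Q_N$, which couple the initial and final times. In particular, for $\alpha$ close to $1$, Theorem 5.1 does not extend to all SPD Toeplitz matrices.

**Remark 2.** Theorem 5.2 concerns iteration counts only. The constant $c$ has not been optimized, and no fast method for applying $P_\circ^{-1}$ is claimed.

## 6. Conclusions

We have determined the best worst-case GMRES convergence factor, over Toeplitz preconditioners with a fixed admissible generating function, in two settings. For continuous zero-free one-level functions satisfying Assumption 1, it is $\sin(\gamma/2)$, attained by $T_N[|f|]$. For all-at-once L1 systems with a symmetric spatial matrix and fixed mesh ratios, it is $\tan(\alpha\pi/4)$, and the preconditioner $\hat P$ of [8] is optimal to within one iteration.

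Allowing the entries to depend on the size improves the dependence on $1-\alpha$ quadratically. It remains open whether the order $(1-\alpha)^{-1/2}$ is the best possible over all SPD Toeplitz matrices.
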